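\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\stitle}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\abc}{\textsc{Abc}}

\title{A Short Correctness Proof for CI-based Selection of\\
Machine Learning Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \abc{} algorithm of Huang, Wang, Ding and Chaudhuri selects one of $n$
machine learning configurations by training on samples and pruning with
confidence intervals (CIs). Its main theorem states that, with probability
$1-\delta$, the selection is within $\epsilon$ of the best test accuracy. We
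give a short proof that uses one tail estimate per endpoint and a single union
bound. The statement needs a correction, because it is false when the number of
training runs is unlimited. We prove it for the published intervals with up to
$4n/3$ preset sample sizes per configuration, show that this limit is optimal up
to a factor $O(\sqrt{\ln(n/\delta)})$, and remove the limit by widening the later
intervals.
\end{abstract}

\section{Introduction}

Choosing among machine learning configurations is expensive when every candidate
has to be trained on millions of records. \abc{}~\cite{abc} saves most of this
cost. It trains on growing samples, turns each such \emph{probe} into a
confidence interval for the accuracy that full training would reach, and drops
the candidates that fall behind. Its main theorem~\cite[Theorem~3]{abc} promises
an accuracy loss of at most $\epsilon$ with probability $1-\delta$, whichever
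scheduler chooses the probes.

A proof has to answer two questions: \emph{(a)} why is the interval from one
probe correct? \emph{(b)} why is it safe to prune with intervals that were chosen
adaptively? For (a), the original proof uses a four-term decomposition and three
tail estimates. For (b), it attaches an event to each round in which pruning
occurs, and combines an induction over these rounds with union bounds over
configurations and rounds.

We shorten both parts. For (a), we pool the training sample with the test set.
Two complementary parts of a pool deviate from its mean in a fixed ratio, so only
the smaller part needs a tail estimate. For (b), we draw all samples before the
algorithm starts, which takes the scheduler and the pruning rounds out of the
probability calculation. This also avoids an error in~\cite{abc}, where the
coverage of a fixed probe is applied at rounds selected by the data.

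Our contributions are as follows.
\begin{itemize}
\item We prove both confidence bounds of~\cite{abc} under the original
assumptions, the upper bound with half the original failure probability
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We deduce the guarantee in a few lines (Theorem~\ref{thm:main}). With the
published intervals, it holds for every scheduler that chooses from a list of at
most $4n^2/3$ probes. With wider intervals for late probes, no limit is needed
(Corollary~\ref{cor:any}).
\item We show that the unrestricted statement printed in~\cite{abc} is false: the
error probability can be arbitrarily close to $1$. The same example shows that
our limit is nearly the largest possible (Theorem~\ref{thm:limit}).
\end{itemize}

\section{Problem Formulation}

\stitle{Notions and Notations.}
A fixed finite set $\D$ of labeled records is split uniformly at random into
$\D_{tr}$ and $\D_{te}$, of prescribed positive sizes. There are $n\ge2$
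configurations $C_1,\dots,C_n$. Training $C_i$ on $T\subseteq\D$ gives a
classifier $H_i(T)$, with any random seeds fixed beforehand. We write $\A(H,T)$
for the fraction of $T$ that $H$ classifies correctly. The \emph{real test
accuracy} of $C_i$ is $\A_i=\A(H_i(\D_{tr}),\D_{te})$, and $i^*$ is an index that
maximizes it. The two assumptions below are those of~\cite{abc}.

\begin{assumption}[Fitness]\label{ass:fit}
$\A(H_i(T),T)\ge\A(H_i(T'),T)$ for all $i$ and all nonempty $T,T'\subseteq\D$.
\end{assumption}

\begin{assumption}[Exploitativeness]\label{ass:exp}
$\A(H_i(S),\D_{te})\le\A_i$ for all $i$ and all training samples
$S\subseteq\D_{tr}$.
\end{assumption}

The correctness proof quotes one result, Hoeffding's inequality for sampling
without replacement (\cite{hoeffding}; see \cite[Proposition~1.2]{bm}). For
$0<\alpha<1$, put $r_\alpha(s)=\sqrt{\ln(1/\alpha)/(2s)}$. If $H$ and $U$ are
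fixed and $T$ is a uniformly random $s$-element subset of $U$, then for either
choice of sign
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\pm(\A(H,T)-\A(H,U))\ge r_\alpha(s)\bigr]\le\alpha .
\end{equation}

\stitle{Problem Definition.}
Call $C_i$ \emph{acceptable} if $\A_{i^*}-\A_i\le\epsilon$.

\begin{problem}[Approximate Best Configuration Selection]
Given $\epsilon\ge0$ and $0<\delta<1$, return an acceptable configuration, with
error probability at most $\delta$.
\end{problem}

\section{CI-based Framework}

\stitle{Overview.}
A probe $p$ is specified by a configuration $C_i$, two sample sizes, and a
confidence parameter $\delta_p\in(0,1)$. Given the split, it draws independent
uniform subsets $S_{tr}\subseteq\D_{tr}$ and $S_{te}\subseteq\D_{te}$ of these
sizes, and reports
\begin{align*}
u(p)&=\A(H_i(S_{tr}),S_{tr})+r_{\delta_p/4}(|S_{tr}|)+r_{\delta_p/4}(|\D_{te}|),\\
l(p)&=\A(H_i(S_{tr}),S_{te})-r_{\delta_p/2}(|S_{te}|).
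\end{align*}
The \emph{published intervals} of~\cite{abc} are the case $\delta_p=\delta/n^2$.

Let $\PP$ be the finite or countable list of available probes, fixed before the
split. All three schedulers in~\cite{abc} use a geometric sequence of sample
sizes, so $\PP$ has one entry per configuration and term of that sequence. We
regard the samples of all probes in $\PP$ as drawn in advance, including those of
probes that are never run. Samples of different probes may be fresh, nested or
shared.

\stitle{Detailed Algorithm.}
Algorithm~\ref{alg:abc} keeps a set $\Omega$ of surviving indices. Each survivor
has current bounds $l_i,u_i$ and cached bounds $l_i^{old},u_i^{old}$, and
$l_i\ge l_i^{old}$ at all times. The scheduler in line~3 may follow any rule. We
state the algorithm as it is described and analyzed in~\cite{abc};
Appendix~\ref{app:code} treats two details in which the pseudocode printed there
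differs.

\begin{algorithm}[h]
\caption{\abc{}, after~\cite{abc}}\label{alg:abc}
$\Omega\gets\{1,\dots,n\}$; set all lower bounds to $0$ and all upper bounds to $1$\;
\While{$|\Omega|>1$}{
  the scheduler runs an unused probe $p\in\PP$ of some $C_i$ with $i\in\Omega$\;
  $l_i\gets\max\{l(p),l_i^{old}\}$ and $u_i\gets\min\{u(p),u_i^{old}\}$\;
  let the \emph{leader} $i'$ maximize $l_j$ over $j\in\Omega$\;
  prune from $\Omega$ every $j\ne i'$ with $u_j\le l_{i'}+\epsilon$\;
  \lIf{some index was pruned}{$(l_j^{old},u_j^{old})\gets(l_j,u_j)$ for all $j\in\Omega$}
}
\Return $C_{i'}$\;
\end{algorithm}

\section{CI Estimator}\label{sec:ci}

This section contains the whole correctness proof. We first consider one probe
$p$ of a configuration $C_i$.

\stitle{Upper Bound.}
As in~\cite{abc}, we compare with the classifier trained on all of $\D$, which
does not depend on the split or the samples.

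\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass:fit}, $\Pr[\A_i>u(p)]\le\delta_p/4$.
\end{theorem}

\begin{proof}
Write $G=H_i(\D)$, $s=|S_{tr}|$, $m=|\D_{te}|$ and $r=r_{\delta_p/4}$. By fitness,
$G$ gets at least as many records right as $H_i(\D_{tr})$ on $\D$, and at most as
many on $\D_{tr}$. Hence it gets at least as many right on $\D_{te}$. Using
fitness on $S_{tr}$ as well, and putting $U=S_{tr}\cup\D_{te}$, we have
\[
\A_i-\A(H_i(S_{tr}),S_{tr})\;\le\;
\underbrace{\A(G,\D_{te})-\A(G,U)}_{x}+\underbrace{\A(G,U)-\A(G,S_{tr})}_{y}.
\]
The two sets partition $U$, so $mx=sy$. Given $U$, each of them is a uniform
subset of $U$ of its size. Suppose $m\le s$. By~\eqref{eq:hoeffding}, $x\le r(m)$
with probability at least $1-\delta_p/4$, and then
$y\le(m/s)\,r(m)=\sqrt{m/s}\;r(s)\le r(s)$. If $s<m$, exchange the roles of
$(x,m)$ and $(y,s)$. In both cases $x+y\le r(m)+r(s)$, which gives
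$\A_i\le u(p)$.
\end{proof}

\stitle{Lower Bound.}
Here the argument is that of~\cite{abc}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumption~\ref{ass:exp}, $\Pr[\A_i<l(p)]\le\delta_p/2$.
\end{theorem}

\begin{proof}
Condition on the split and on $S_{tr}$, and apply~\eqref{eq:hoeffding} to
$S_{te}\subseteq\D_{te}$. With probability at least $1-\delta_p/2$, we get
$l(p)\le\A(H_i(S_{tr}),\D_{te})\le\A_i$.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:abc}}

\begin{theorem}[Correctness]\label{thm:main}
Under Assumptions~\ref{ass:fit} and~\ref{ass:exp}, and for every scheduler,
Algorithm~\ref{alg:abc} returns an unacceptable configuration with probability at
most $\frac34\sum_{p\in\PP}\delta_p$. For the published intervals, this is at
most $\delta$ whenever $|\PP|\le4n^2/3$.
\end{theorem}

\begin{proof}
By the union bound, outside an event of the stated probability every probe in
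$\PP$ reports correct bounds. Each bound stored by the algorithm is a reported
bound, $0$ or $1$, so it is correct too.

If $i^*$ is never pruned, no other configuration can be returned. Otherwise, the
round that prunes it caches, for its leader, a lower bound of at least
$u_{i^*}-\epsilon\ge\A_{i^*}-\epsilon$. The largest cached lower bound in $\Omega$
never decreases, because a pruning round replaces it with the largest current
one. So the last survivor satisfies
$\A_{i'}\ge l_{i'}^{old}\ge\A_{i^*}-\epsilon$.
\end{proof}

\stitle{Discussion.}
The classifier $G$ and the monotonicity of the leading lower bound both come
from~\cite{abc}. We no longer need the decomposition through $\A(G,\D)$, the
second tail estimate in the upper bound, or the events indexed by pruning rounds.
One union bound replaces four.

The proof in~\cite{abc} has no limit on $|\PP|$ because it counts only the fewer
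than $n^2$ intervals held at pruning rounds, and takes each to fail with
probability at most $\delta/n^2$. Whenever that premise holds, our argument gives
the unrestricted conclusion too, since its second paragraph reads only bounds
held at pruning rounds. In general the premise fails: a wrong interval can be the
very reason that a round prunes.

Whether the algorithm stops depends on what is done when the probes run out,
which~\cite{abc} leaves open. If $\PP$ is finite and the survivors are then
evaluated exactly, with $l=u=\A_i$, it always stops and no wrong bound is added.
For $|\PP|\le4n^2/3$, Theorem~\ref{thm:main} then says that an acceptable
configuration is returned with probability at least $1-\delta$.

\section{Scheduler}

We now ask how many probes a scheduler can be offered. Theorem~\ref{thm:main}
allows $4n/3$ per configuration with the published intervals. The experiments
of~\cite{abc} double the sample size from $1000$ on at most $10.6$ million
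records, which gives at most $15$ sizes. They meet the limit when $n\ge12$; for
smaller $n$, the theorem bounds the error by $45\delta/(4n)$. Widening the later
intervals removes the limit.

\begin{corollary}[Unlimited Probes]\label{cor:any}
Under Assumptions~\ref{ass:fit} and~\ref{ass:exp}, if the $k$th listed probe of
each configuration uses $\delta_p=\delta/\max\{n,3k/2\}^2$, then the error
probability is at most $\delta$ for every $\PP$ and every scheduler.
\end{corollary}

\begin{proof}
We have $\frac34\sum_p\delta_p\le\frac34n\delta\int_0^\infty\max\{n,3z/2\}^{-2}\,dz
=\frac34n\delta\cdot\frac4{3n}=\delta$.
\end{proof}

The intervals with $k\le2n/3$ are the published ones. The corollary also covers a
scheduler that chooses sample sizes freely, since $\PP$ may list every pair of
sizes infinitely often.

If the intervals are left unchanged, a limit is necessary. This is so even for
the \textsc{RoundRobin} scheduler of~\cite{abc}, which probes the survivors in
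turn and doubles the sample sizes on each pass.

\begin{theorem}[Necessity of a Limit]\label{thm:limit}
Fix $n\ge2$, $K\ge1$, $0\le\epsilon<1/2$ and $0<\delta<1$. Put
$L=\ln(2n^2/\delta)$ and $q=\Pr[Z>\sqrt{2L}]$, where $Z$ is standard normal.
There is a sequence of instances and initial sample sizes, satisfying both
assumptions, on which Algorithm~\ref{alg:abc} with the published intervals and
\textsc{RoundRobin} returns an unacceptable configuration within $K$ passes with
probability at least
\[
1-(1-q)^{(n-1)K}-o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. For large $K$ the error probability is
arbitrarily close to $1$, which refutes the unrestricted statement. Moreover, the
standard estimate $\Pr[Z>z]\ge e^{-z^2/2}/(2z\sqrt{2\pi})$ for $z\ge1$ gives
$q\ge\delta/(15n^2\sqrt L)$. For $\delta\le1/2$ and $K\ge60n\sqrt L$, the limiting
error is therefore at least $1-e^{-2\delta}>\delta$. So no proof can raise the
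limit of $4n/3$ by more than a factor $O(\sqrt L)$.

\section{Related Work}

\stitle{Configuration Selection.}
The closest work is~\cite{abc}, which is the source of the algorithm, the
assumptions and the interval formulas. We know of no other proof or correction of
its main theorem. Earlier, DAUB~\cite{daub} used training accuracy on a sample as
an upper estimate of final accuracy, and was analyzed with exact expected
accuracies. Mohr and van Rijn~\cite{survey} survey related methods.

\stitle{Sequential Elimination.}
A union bound over all candidates and all stages is the standard analysis of
Hoeffding races~\cite{races}. Summable confidence parameters, as in
Corollary~\ref{cor:any}, are used in successive elimination~\cite{emm}. It is
classical that repeated tests at a fixed level inflate the error~\cite{amr}; see
also the iterated-logarithm lower bounds in~\cite{farrell,lil}.
Theorem~\ref{thm:limit} realizes this effect under the assumptions of \abc{}.

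\stitle{Transductive Error Bounds.}
Comparing two samples through the mean of their union is a familiar device from
permutation tests and transductive learning~\cite{vapnik,dem}.
Theorem~\ref{thm:upper} applies it to the single classifier $G$.

\section{Discussion and Conclusion}

The correctness of \abc{} follows from one use of Hoeffding's inequality per
endpoint, one union bound, and the fact that the best cached lower bound never
falls. The published intervals support a number of probes per configuration that
is linear in $n$, up to a logarithmic factor, and a change inside the logarithm
supports any number. Our counterexample is asymptotic and does not bear on the
experimental findings of~\cite{abc}.

\appendix

\section{Necessity of a Limit on Probes}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $t$ be an integer tending to infinity, with all other parameters fixed.

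\stitle{The instance.}
Take $|\D_{tr}|=|\D_{te}|=t^3$. The $k$th probe of each configuration, for
$1\le k\le K$, uses fresh samples with $|S_{tr}|=2^kt^2$ and $|S_{te}|=2^kt$, and
$C_1$ is probed first. The records have distinct features and binary labels, so
we may specify a classifier by the set of records it gets right. Fix
$P\subset Q\subset\D$ with $|P|=t^3$ and
$|Q\setminus P|=\lceil2t^3(\epsilon+1/t)\rceil$, and define
\[
H_1(T)=\begin{cases}Q\cap T&\text{if }|T|<t^3,\\ Q&\text{otherwise,}\end{cases}
\qquad\qquad H_j(T)=P\cup(Q\cap T)\quad(j\ge2).
\]
Fitness holds because every classifier lies inside $Q$, while one trained on $T$
contains $Q\cap T$. Exploitativeness holds because $H_1(\D_{tr})=Q$, and
$H_j(T)\cap\D_{te}=P\cap\D_{te}$ for $j\ge2$ and $T\subseteq\D_{tr}$. For $j\ge2$,
the gap $\A_1-\A_j$ is the fraction of $\D_{te}$ in $Q\setminus P$.
By~\eqref{eq:hoeffding} it exceeds $\epsilon$ with probability at least
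$1-e^{-2t}$, and then only $C_1$ is acceptable.

\stitle{The reported bounds.}
Put $\eta=t^{-2/3}$. Each $u(p)$ is the fraction of $S_{tr}$ in $Q$, plus
$O(1/t)$. Here $S_{tr}$ is a uniform subset of $\D$ with at least $t^2$ records,
and $|Q|/|\D|=\frac12+\epsilon+O(1/t)$. By~\eqref{eq:hoeffding}, with probability
$1-o(1)$ all $nK$ upper bounds are within $\eta$ of $\frac12+\epsilon$.

The probes of $C_1$ report negative lower bounds. For each of the other $(n-1)K$
probes, $l(p)$ is the fraction of $S_{te}$ in $P$, minus $\sqrt{L/(2|S_{te}|)}$.
These test samples contain $O(t)$ records in total. With probability $1-o(1)$ no
record repeats, and conditional on this the samples are uniform disjoint subsets
of $\D$. The same is true of independent uniform draws from $\D$, so the two
joint laws differ by $o(1)$ in total variation. By the central limit theorem, the
variables $2\sqrt{|S_{te}|}\,(l(p)-\frac12)$ therefore converge jointly to
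independent copies of $Z-\sqrt{2L}$. Since $\eta\sqrt t\to0$, with probability
$1-(1-q)^{(n-1)K}-o(1)$ no lower bound is within $\eta$ of $\frac12$ and at least
one exceeds $\frac12+\eta$.

\stitle{The run.}
Suppose all these events occur. Before the first probe with $l(p)>\frac12+\eta$,
all lower bounds are below $\frac12-\eta$ and all upper bounds are at least
$\frac12+\epsilon-\eta$, so nothing is pruned. From that probe until the end of
its pass, the leader's lower bound exceeds $\frac12+\eta$. Hence every probed
configuration other than the leader is pruned, including $C_1$. The algorithm
stops by the end of this pass and returns some $C_j$ with $j\ge2$.
\end{proof}

\section{Two Details of the Published Pseudocode}\label{app:code}

\stitle{Pruning the leader.}
The printed pruning loop of~\cite{abc} does not exempt the leader. The
accompanying proof does, as it takes the $n-1$ configurations other than the
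output to be the pruned ones. The exemption is needed. Without it, for $n=2$, a
first interval of width at most $\epsilon$ would make $C_1$ prune itself and be
returned before $C_2$ is examined.

\stitle{Updating the leader.}
The text of~\cite{abc} takes the leader to have the largest lower bound. Its
pseudocode only compares the previous leader with the configuration just probed.
Theorem~\ref{thm:main} holds for this rule too. It suffices to check that no
index $j$ is pruned by a leader with a smaller lower bound, since then the
largest current lower bound survives every pruning round.

If $u_j-l_j>\epsilon$, pruning requires $l_{i'}\ge u_j-\epsilon>l_j$. If $j$ has
never been probed, then $l_j=0\le l_{i'}$. In the remaining case, consider the
first round, from the latest probe of $j$ onward, in which the comparison leaves
another index as leader. In that round $j$ has just lost the comparison, so
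$l_{i'}\ge l_j\ge u_j-\epsilon$. Thus $j$ is pruned in that same round, by a
leader whose lower bound is at least its own.

\end{document}
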